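# Learning Preferences from Suboptimal Decisions Is as Hard as Learning the Decision Rule

Claude

*Autonomous unpublished manuscript*

## Abstract

People often choose the best of a limited set of decision rules, and an observer rarely knows which set they considered. Laidlaw and Russell (2021) showed that inverse decision theory (IDT) can still recover such a person's loss function, and left the minimax sample complexity open. We determine it up to universal constants. Estimating the loss parameter to precision $\epsilon$ with confidence $1-\delta$ takes

$$\Theta\left(\Big(\frac{\alpha}{\epsilon}+\frac1{\epsilon^2}\Big)\frac{d+\log(1/\delta)}{p}\right)$$

decisions, where $d$ is the VC dimension, $\alpha$ is a smoothness parameter, and $p$ is the density of borderline cases. Our upper bound removes a logarithmic factor, which we show the earlier estimator cannot avoid, and needs no monotonicity assumption. At fixed confidence, our lower bound improves the earlier ones by a factor of order $d(1+\alpha\epsilon)$. We also allow the person to make random errors, and give matching bounds for every error rate below $1/2$.

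## 1 Introduction

Decisions made under uncertainty show how a person weighs one kind of mistake against another. A loan officer who approves doubtful applications reveals that, to them, refusing a good borrower is costly compared with funding a bad one. Inverse decision theory (IDT) estimates this tradeoff, a number $c\in(0,1)$, from observed decisions. The task is harder when the officer reads only part of each application and we do not know which part.

Laidlaw and Russell [1] model this by letting the person optimize over an unknown hypothesis class from a known family. Their most general theorem [1, §4.3] assumes that the optimal rules in each class are nested and that the family satisfies a smoothness condition. It shows that any explanation consistent with

$$\tilde O\left(\Big(\frac{\alpha}{\epsilon}+\frac1{\epsilon^2}\Big)\frac{d+\log(1/\delta)}{p}\right)$$

decisions estimates $c$ to within $\epsilon$. They also give lower bounds of order $\log(1/\delta)/(p\epsilon^2)$ and $\sqrt d/(p\epsilon)$, and ask for the exact rate [1, Appendix D.1]. The second lower bound requires $\epsilon=O(d^{-1/2})$, where its order does not exceed that of the first. So at fixed confidence the gap is a factor $d(1+\alpha\epsilon)$, times a logarithm.

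Since $c$ is a single number, one might hope to estimate it much more cheaply than the whole decision rule. We show that in the worst case this is impossible. The relevant scale is

$$r=\frac{p\epsilon^2}{1+\alpha\epsilon},\qquad\text{that is,}\qquad \frac1r=\frac1p\Big(\frac\alpha\epsilon+\frac1{\epsilon^2}\Big).\tag{1}$$

Estimating $c$ to precision $\epsilon$ costs as much as learning a rule from a class of VC dimension $d$ to error of order $r$. The table compares the noiseless results, omitting constants.

| | Laidlaw and Russell [1] | This paper |
|---|---|---|
| Upper bound | $(d+\log\frac1\delta)/r$, with an extra logarithm on $d$ | $(d+\log\frac1\delta)/r$ |
| Lower bound | $\log\frac1\delta/(p\epsilon^2)$ and $\sqrt d/(p\epsilon)$ | $(d+\log\frac1\delta)/r$ |
| Nested optimal rules | required | not required |
| Smoothness | at every loss parameter | only at $c\pm\epsilon/2$ |

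Our upper bound (Theorem 4.3) uses only the linearity of risk in the loss parameter to pass from rules to preferences. Our lower bound (Theorem 4.6) holds under all the original assumptions of [1]. Its main ingredient is a construction in which the sign of $c-1/2$ can be an *arbitrary* function on a set of well-separated decision rules. We choose this function at random, so that partial knowledge of the rule says almost nothing about $c$.

Both theorems also cover decisions that are reversed with probability up to $\eta$, and they match for every $\eta\in[0,1/2)$. In Section 5 we extend the upper bound to losses with several parameters and show that active queries cannot remove the factor $1/r$.

## 2 Related Work

IDT originates with Davies [2] and Swartz et al. [3]. The closest work to ours is [1], from which we take the model, the notion of minimum disagreement, and the idea of comparing the observed rule with the optimal rules for $c\pm\epsilon/2$. We know of no later improvement to its bounds for an unknown hypothesis class.

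Metric elicitation [4] and cooperative IDT [5] learn a loss through interaction. Robertson et al. [5] obtain exponential savings from active learning and treat some forms of noisy and suboptimal expertise. In inverse optimization, Fatemi et al. [6] prove tight bounds for predicting the actions of a noiseless optimal expert. Our target is the loss parameter itself, and the set being optimized over is unknown.

Several of our tools come from classification. Hanneke [7], building on Simon [8], removed the logarithm from realizable PAC learning. We use their device of conditioning on the error region of an earlier hypothesis. Kääriäinen [9] used the marginal distribution to choose among consistent hypotheses. The hard configurations we embed are also familiar: rare points [10], sparse packings under bounded noise [11], and coupon collecting against consistent learners [12]. Those arguments bound prediction error and do not by themselves apply to a scalar parameter. We transfer them using our embedding and a random coloring argument adapted from wiretap coding and channel resolvability [13, 14].

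## 3 Problem Formulation

Let $\mathcal D$ be a distribution over observations $X\in\mathcal X$ and correct decisions $Y\in\{0,1\}$. Under loss parameter $b$, a false positive costs $b$ and a false negative costs $1-b$. The risk of a rule $g:\mathcal X\to\{0,1\}$ is then

$$\mathcal R_b(g)=(1-b)\,\mathbb P(Y=1)+\mathbb E[(b-Y)g(X)].\tag{2}$$

Write $\operatorname{dis}(g,g')=\mathbb P(g(X)\ne g'(X))$. For a class $\mathcal H$, the *minimum disagreement* is $\operatorname{MD}(g,\mathcal H)=\inf_{g'\in\mathcal H}\operatorname{dis}(g,g')$. Let $\operatorname{opt}(\mathcal H)$ be the set of rules that minimize $\mathcal R_b$ over $\mathcal H$ for some $b\in(0,1)$.

An *instance* consists of $\mathcal D$, a family $\mathbb H$ of classes, a class $\mathcal H\in\mathbb H$, a parameter $c\in(0,1)$, and a rule $h\in\arg\min_{\mathcal H}\mathcal R_c$. The estimator knows $\mathcal D$, $\mathbb H$, and the numerical bounds introduced below. It does not know $\mathcal H$, $c$, or $h$. It receives $m$ independent copies of a pair $(X,\hat Y)$, where $X$ follows $\mathcal D$ and

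$$\mathbb P(\hat Y\ne h(X)\mid X)\le\eta<1/2.$$

The setting of [1] is $\eta=0$. We write $\mathcal G=\bigcup_{\tilde{\mathcal H}\in\mathbb H}\operatorname{opt}(\tilde{\mathcal H})$ for the set of candidate rules. Throughout, $p>0$, $\alpha\ge0$, and $d\ge1$ is an integer. Logarithms are natural, and we make the usual measurability assumptions of VC theory.

We first record the assumptions of [1, §4.3], where $p$ is called $p_c$. Let $h_b$ be an optimal rule in $\mathcal H$ for $b$, with $h_c=h$. The *induced posterior* is

$$q_{\mathcal H}(x)=\sup\big(\{b\in[0,1]:h_b(x)=1\}\cup\{0\}\big).$$

**Definition 3.1 (Standard conditions).** An instance satisfies the *standard conditions* if the following hold.

- **(S1)** For each $\tilde{\mathcal H}\in\mathbb H$, any two rules in $\operatorname{opt}(\tilde{\mathcal H})$ are pointwise comparable.
- **(S2)** For $0<\rho\le\epsilon$, the variable $q_{\mathcal H}(X)$ lies in each of $(c-\rho,c)$ and $(c,c+\rho)$ with probability at least $p\rho$.
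- **(S3)** For all $\tilde{\mathcal H}\in\mathbb H$ and $b\in(0,1)$,
$$\operatorname{MD}(h_b,\operatorname{opt}(\tilde{\mathcal H}))\le(1+\alpha|b-c|)\operatorname{MD}(h,\operatorname{opt}(\tilde{\mathcal H})).$$
- **(S4)** The union of the classes in $\mathbb H$ has VC dimension at most $d$.

Condition (S1) is called monotonicity and (S3) is called $\alpha$-MD-smoothness. Our upper bound needs less.

**Definition 3.2 (Local conditions).** An instance satisfies the *local conditions* if $\operatorname{VCdim}(\mathcal G)\le d$ and, for each $b\in\{c-\epsilon/2,c+\epsilon/2\}\cap(0,1)$, some $h_b\in\arg\min_{\mathcal H}\mathcal R_b$ satisfies both of the following.

- **(L1)** $|\mathbb E[h(X)-h_b(X)]|\ge p\epsilon/2$.
- **(L2)** $\operatorname{MD}(h_b,\tilde{\mathcal H})\le(1+\alpha\epsilon/2)\operatorname{MD}(h,\operatorname{opt}(\tilde{\mathcal H}))$ for all $\tilde{\mathcal H}\in\mathbb H$.

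**Lemma 3.3 (Comparison of conditions).** *The standard conditions imply the local conditions with the same parameters.*

All proofs are in Appendix A. For the loan officer, (L1) says that a change in preferences would change the approval rate. The approved sets need not be nested. This matters even for the class of halfspaces, where (S1) fails as soon as two optimal boundaries are not parallel.

## 4 Identifiability and Sample Complexity

We measure the reliability of a decision by

$$I=\log\frac1{4\eta(1-\eta)},$$

with $I=\infty$ when $\eta=0$. With $r$ as in (1), we will show that the minimax sample complexity has the order of

$$m^\star=\frac1r\left[d+\log\frac1\delta+\frac{d\log(2/r)+\log(1/\delta)}{I}\right].\tag{3}$$

### 4.1 From decision rules to loss parameters

The first step shows that a candidate which behaves almost like the person must have almost the same preferences.

**Lemma 4.1 (Stability).** *Assume the local conditions. Suppose $g$ minimizes $\mathcal R_{\tilde c}$ over some $\tilde{\mathcal H}\in\mathbb H$, where $\tilde c\in(0,1)$. If $\operatorname{dis}(g,h)\le r/8$, then $|\tilde c-c|\le\epsilon$.*

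It therefore suffices to find a rule $\hat g\in\mathcal G$ near $h$, and to report any $\hat c$ for which $\hat g$ is optimal in some class of the family.

### 4.2 Upper bound

Our estimator reads batches of growing size and changes its rule as little as possible after each one. It takes a tolerance $\tau\ge0$.

Let $J=\lceil\log_2m\rceil$. Take disjoint batches $B_0,\dots,B_{J-1}$ of sizes $m_i=\lfloor(i+1)2^{-i-2}m\rfloor$, which sum to at most $m$. Start from any $g_J\in\mathcal G$. For $i=J-1,\dots,0$:

1. Choose $f_i\in\mathcal G$ with the fewest mismatches to the decisions in $B_i$.
2. Let $V_i$ be the set of rules in $\mathcal G$ that differ from $f_i$ on at most $(i+1)\tau$ observations of $B_i$.
3. Choose $g_i\in V_i$ with $\operatorname{dis}(g_i,g_{i+1})\le\operatorname{MD}(g_{i+1},V_i)+1/m$.

Given a target error $s$, we define $\hat g$ as follows.

- If $\eta=0$, use $\tau=0$ and let $\hat g=g_0$.
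- If $1\le I<\infty$, use $\tau=ms/300$ and let $\hat g=g_0$.
- If $I<1$, let $\hat g\in\mathcal G$ minimize the number of mismatches on the whole sample.

**Lemma 4.2 (Learning the rule).** *There is a universal constant $C$ such that, for $0<s\le1/8$ and $0<\delta\le1/2$, we have $\operatorname{dis}(\hat g,h)\le s$ with probability at least $1-\delta$ whenever $\operatorname{VCdim}(\mathcal G)\le d$ and*

$$m\ge\frac Cs\left[d+\log\frac1\delta+\frac{d\log(1/s)+\log(1/\delta)}I\right].$$

For $\eta=0$, this rate also follows by projecting the output of Hanneke's learner [7] onto $\mathcal G$. For constant noise it is classical [11]. We give a direct proof that covers all noise levels.

**Theorem 4.3 (Upper bound for an unknown hypothesis class).** *There is a universal constant $C'$ with the following property. Let $\epsilon,\delta\in(0,1/2]$ and $\eta\in[0,1/2)$, and assume the local conditions. If $m\ge C'm^\star$, then the estimator above with $s=r/8$ satisfies $|\hat c-c|\le\epsilon$ with probability at least $1-\delta$. In particular, when $\eta=0$ it suffices that*

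$$m\ge C'\Big(\frac\alpha\epsilon+\frac1{\epsilon^2}\Big)\frac{d+\log(1/\delta)}p,$$

*and the estimator then uses none of $\epsilon,\delta,p,\alpha,d$.*

If $\eta\le r/8$, then $I\ge\log(2/r)$ and noise costs only a constant factor. For fixed $\eta>0$ a logarithm appears. As $\eta\to1/2$, we have $I\sim(1-2\eta)^2$.

### 4.3 Lower bounds

In the $\sqrt d$ construction of [1], the loss parameter is an affine function of the average of many hidden signs. An average can be estimated without learning most of the signs. The next lemma lets us replace it by any function we like.

**Lemma 4.4 (Embedding a colored code).** *Let $0<\epsilon\le1/80$ and $p\le1/(16\epsilon)$. Let $\nu$ be a measure on $[N]$ of total mass at most $1/2$. Let $\mathcal C$ be a family of subsets of $[N]$, each with at most $k$ elements and mass at most $2p\epsilon$. Suppose $\theta:\mathcal C\to\{\pm1\}$ satisfies*

$$\theta(S)\ne\theta(S')\quad\Longrightarrow\quad\nu(S\triangle S')\ge40r.$$

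*Then there are a distribution $\mathcal D$, a rule $f$, and disjoint regions $A_1,\dots,A_N$ with $\mathbb P(X\in A_j)=\nu(j)$, none depending on $\theta$. There are also a family $\mathbb H=\{\mathcal H_S:S\in\mathcal C\}$ and parameters $c_S$ such that, for each $S\in\mathcal C$:*

1. *the unique optimal rule in $\mathcal H_S$ for $c_S$ is $f$ with its output reversed on $\bigcup_{j\in S}A_j$;*
2. *$\theta(S)(c_S-1/2)>\epsilon$;*
3. *this instance satisfies the standard conditions with parameters $\epsilon,p,\alpha$ and $d=2k+3$.*

The observed decisions thus depend only on $S$, while an accurate estimate of $c_S$ reveals $\theta(S)$. For a suitable coloring, this one bit is about as hard to learn as $S$ itself.

**Lemma 4.5 (A coloring that cannot be tested).** *Let $P_1,\dots,P_M,Q$ be distributions with $\log M\ge16$ and $\mathrm{KL}(P_i\|Q)\le\frac1{16}\log M$ for all $i$. There are signs $\theta_1,\dots,\theta_M$ such that every test $\psi$ with values in $\{\pm1\}$, possibly randomized, has $\max_iP_i(\psi\ne\theta_i)>1/4$.*

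**Theorem 4.6 (Matching lower bound).** *There is a universal constant $\kappa>0$ with the following property. Let*

$$0<\epsilon\le\tfrac1{80},\quad 0<\delta\le\tfrac18,\quad 0<p\le\tfrac1{16\epsilon},\quad\alpha\ge0,\quad d\ge5,\quad0\le\eta<\tfrac12.$$

*If $m\le\kappa m^\star$, then every estimator has $\mathbb P(|\hat c-c|>\epsilon)>\delta$ on some instance satisfying the standard conditions. This holds even if each decision is reversed with known probability exactly $\eta$. For $\eta=0$ it holds for all $d\ge2$.*

By Lemma 3.3 and Theorems 4.3 and 4.6, **the minimax sample complexity in this range is $\Theta(m^\star)$ under either set of conditions**. The case $\eta=0$ answers the question of [1]. The restriction on $p$ loses only a constant, since (S2) already forces $p\le1/(2\epsilon)$.

The estimator of [1] may return any consistent explanation. Our last result in this section shows that the optimal rate requires a more careful choice.

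**Theorem 4.7 (Consistency alone costs a logarithm).** *Let $\eta=0$ and $d\ge5$, with $\epsilon,p,\alpha$ as in Theorem 4.6. There is an instance satisfying the standard conditions for which the following holds, with a universal constant $\kappa'>0$. If $m\le\kappa'd\log(2/r)/r$, then with probability greater than $1/2$ all observed decisions agree with a rule that is optimal, in some class of $\mathbb H$, for a parameter $\tilde c$ with $|\tilde c-c|>2\epsilon$.*

## 5 Discussion

### 5.1 Loss functions with several parameters

A loan officer may apply different tradeoffs to different groups. For an optimal decision maker, [1, §5.1] estimates these one group at a time. That reduction can fail when a restricted class ties the groups together. Our argument handles the parameters jointly.

Let $\mathcal B$ be a convex subset of a normed space, and let the loss $\ell_b(\hat y,y,x)\in[0,1]$ be affine in $b\in\mathcal B$. Define $\mathcal R_b$, $\operatorname{opt}$, and $\mathcal G$ using these losses.

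**Corollary 5.1 (Several parameters).** *Suppose $r\le1$, $0<\delta\le1/2$, and $\operatorname{VCdim}(\mathcal G)\le d$. Suppose that each $b\in\mathcal B$ with $\|b-c\|=\epsilon/2$ has an optimal rule $h_b\in\mathcal H$ satisfying (L2) and*

$$[\mathcal R_b(h)-\mathcal R_b(h_b)]+[\mathcal R_c(h_b)-\mathcal R_c(h)]\ge p\epsilon^2/4.\tag{4}$$

*If $m\ge C'm^\star$, then $\|\hat c-c\|\le\epsilon$ with probability at least $1-\delta$.*

### 5.2 Active queries

When the person thresholds a known score, choosing the observations allows binary search. An unknown class can rule out such exponential savings.

**Corollary 5.2 (Query lower bound).** *Take the parameters of Theorem 4.7. An algorithm that adaptively chooses observations, and estimates $c$ to within $\epsilon$ with probability at least $3/4$ on every instance satisfying the standard conditions, needs at least $1/(320r)$ queries in the worst case.*

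### 5.3 Limitations and future work

As in [1], we assume that $\mathcal D$ is known, and we do not study computation. Our lower bounds concern the worst family, and particular families may be easier. The noise model requires error probabilities bounded away from $1/2$, so it excludes logistic choice near the decision boundary. We have not optimized the constants.

## 6 Conclusion and Societal Impact

We have determined how many decisions IDT needs when the person's hypothesis class is unknown. Preferences can be recovered under weaker assumptions than were previously required, but in the worst case doing so costs as much as learning the person's rule. This is relevant to audits of human decisions. Two people can agree on all but a fraction of order $r$ of cases and still have tradeoffs more than $2\epsilon$ apart, so claims about someone's values should state what was assumed about the rules they considered.

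## Appendix A: Proofs

We write $L=\log(1/\delta)$ and $\gamma=1-2\eta$, so that $I=-\log(1-\gamma^2)$.

### A.1 Proof of Lemma 3.3

Under (S1), an optimal rule $h_b$ equals $1$ where $q_{\mathcal H}>b$ and $0$ where $q_{\mathcal H}<b$ [1, §4.2]. Let $b=c\pm\epsilon/2$ lie in $(0,1)$. Then $h$ and $h_b$ differ wherever $q_{\mathcal H}$ is strictly between $c$ and $b$. They are pointwise comparable, so (S2) gives

$$|\mathbb E[h(X)-h_b(X)]|=\operatorname{dis}(h,h_b)\ge p\epsilon/2.$$

Since $\operatorname{opt}(\tilde{\mathcal H})\subseteq\tilde{\mathcal H}$, condition (S3) implies (L2), and (S4) implies $\operatorname{VCdim}(\mathcal G)\le d$. ∎

### A.2 Proof of Lemma 4.1

Suppose $|\tilde c-c|>\epsilon$. Let $b$ be the point on the segment from $c$ to $\tilde c$ at distance $\epsilon/2$ from $c$. Then $\tilde c=b+\lambda(b-c)$ for some $\lambda>1$.

The function $F(a)=\mathcal R_a(h)-\mathcal R_a(h_b)$ is affine, and optimality gives $F(c)\le0\le F(b)$. By (2) and (L1),

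$$F(b)-F(c)=|b-c|\,|\mathbb E[h(X)-h_b(X)]|\ge p\epsilon^2/4.$$

Therefore

$$F(\tilde c)=F(b)+\lambda\big(F(b)-F(c)\big)>p\epsilon^2/4.\tag{5}$$

Losses lie in $[0,1]$, so the risks of two rules differ by at most their disagreement. For every $g'\in\tilde{\mathcal H}$ we have $\mathcal R_{\tilde c}(g)\le\mathcal R_{\tilde c}(g')$, and hence

$$F(\tilde c)\le\operatorname{dis}(h,g)+\operatorname{dis}(h_b,g').$$

Take the infimum over $g'$. Using (L2) and $g\in\operatorname{opt}(\tilde{\mathcal H})$,

$$F(\tilde c)\le(2+\alpha\epsilon/2)\operatorname{dis}(h,g)\le(1+\alpha\epsilon)\,r/4=p\epsilon^2/4.$$

This contradicts (5). ∎

### A.3 Proof of Lemma 4.2

We use the following published result.

**Relative approximation theorem [15, 16].** *There is a universal constant $C_0$ with the following property. Let $\mathcal A$ be a family of events of VC dimension at most $d$, and let $a,\xi,\delta'\in(0,1/2]$. Suppose*

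$$n\ge\frac{C_0}{\xi^2a}\Big(d\log\frac1a+\log\frac1{\delta'}\Big).$$

*Then, with probability at least $1-\delta'$, the empirical measure $P_n$ of $n$ independent draws from $P$ satisfies $|P_n(A)-P(A)|\le\xi\max(P(A),a)$ for all $A\in\mathcal A$.*

For $g\in\mathcal G$, let $E_g=\{x:g(x)\ne h(x)\}$. These sets form a family of VC dimension at most $d$. Note also that $h\in\mathcal G$.

**The case $I<1$.** Here $\gamma^2=1-e^{-I}\ge I/2$. Define

$$A_g^+=\{X\in E_g,\ \hat Y=h(X)\},\qquad A_g^-=\{X\in E_g,\ \hat Y\ne h(X)\}.$$

Each of these two families has VC dimension at most $d$. For large $C$, the theorem applies to both with $a=s$, $\xi=\gamma/3$, and $\delta'=\delta/2$.

Suppose both conclusions hold and $D=\operatorname{dis}(g,h)>s$. The noise bound gives $\mathbb P(A_g^+)-\mathbb P(A_g^-)\ge\gamma D$. The empirical mismatch rate of $g$ minus that of $h$ is therefore

$$P_m(A_g^+)-P_m(A_g^-)\ge\gamma D-2\gamma D/3>0.$$

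So $g$ is not selected.

**The case $I\ge1$, including $\eta=0$.** Put

$$\Lambda=ms,\qquad\Lambda_i=(i+1)\Lambda,\qquad s_i=2^is,\qquad\delta_i=2^{-i-3}\delta.$$

We show by downward induction that $\operatorname{dis}(g_i,h)\le s_i$, with failure probability at most $3\delta_i$ at step $i$. Since $3\sum_i\delta_i<\delta$, this proves the lemma.

The claim is automatic when $s_i\ge1$, which includes $i=J$. Fix $i$ with $s_i<1$. Then $(i+1)2^{-i-2}m\ge\Lambda/4\ge1$, so rounding down loses at most a factor of two. Also $d+\log(1/\delta_i)\le4(i+1)(d+L)$. Hence

$$m_is_i\ge\Lambda_i/8,\qquad\Lambda_i\ge\frac C4\Big(d+\log\frac1{\delta_i}\Big).\tag{6}$$

Condition on the batches already read. Let $E=E_{g_{i+1}}$, and assume inductively that $\mathbb P(E)\le2s_i$.

*Step 1: except with probability $\delta_i$, we have $h\in V_i$.*

If $\eta=0$, then $f_i$ agrees with $h$ on $B_i$. Otherwise, condition on the observations in $B_i$. Consider a labeling that differs from $h$ in $j$ positions. It fits the decisions at least as well as $h$ only if at least $j/2$ of those decisions were reversed. By the Chernoff bound, this has probability at most $(4\eta(1-\eta))^{j/2}=e^{-Ij/2}$.

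By Sauer's lemma, $\mathcal G$ induces at most $(em/d)^d$ labelings. Using $\log(ex)\le x$, $s\le1/8$, and $I\ge1$,

$$d\log\frac{em}d=d\log\frac{e\Lambda}{2400d}+d\log\frac{2400}s\le\frac\Lambda{2400}+5d\log\frac1s\le\frac{I\Lambda}{1200}$$

for large $C$. The probability that $f_i$ differs from $h$ in more than $(i+1)\tau=\Lambda_i/300$ positions is thus at most

$$\exp\Big(\frac{I\Lambda}{1200}-\frac{I\Lambda_i}{600}\Big)\le e^{-\Lambda_i/1200}\le\delta_i.$$

*Step 2: except with probability $2\delta_i$, every $g\in\mathcal G$ with $\mathbb P(E\cap E_g)\ge s_i/4$ differs from $h$ on at least $\Lambda_i/128$ observations of $B_i$.*

We may assume $\mathbb P(E)\ge s_i/4$, since otherwise there is no such $g$. Let $n$ be the number of observations of $B_i$ in $E$. By the Chernoff bound and (6),

$$n\ge m_i\mathbb P(E)/2\ge\Lambda_i/64$$

except with probability $e^{-\Lambda_i/256}\le\delta_i$.

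Given $n$, these observations are independent draws from $\mathbb P(\cdot\mid E)$. By (6), the relative approximation theorem applies to them with $a=1/8$, $\xi=1/2$, and $\delta'=\delta_i$. Each $g$ under consideration has $\mathbb P(E_g\mid E)\ge1/8$. The number of observations in $E\cap E_g$ is therefore at least

$$\frac n2\,\mathbb P(E_g\mid E)\ge\frac{m_i}4\,\mathbb P(E\cap E_g)\ge\frac{m_is_i}{16}\ge\frac{\Lambda_i}{128}.$$

*Step 3: the error bound halves.*

Suppose the conclusions of both steps hold. Since $g_i$ and $h$ both lie in $V_i$, they differ on at most $2(i+1)\tau\le\Lambda_i/150$ observations of $B_i$. Step 2 then gives $\mathbb P(E\cap E_{g_i})<s_i/4$. Because $h$ was a candidate when $g_i$ was chosen,

$$\mathbb P(E)+\mathbb P(E_{g_i})-2\,\mathbb P(E\cap E_{g_i})=\operatorname{dis}(g_i,g_{i+1})\le\mathbb P(E)+1/m.$$

Thus $\mathbb P(E_{g_i})\le s_i/2+1/m\le s_i$, completing the induction. ∎

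### A.4 Proofs of Theorem 4.3 and Corollary 5.1

At least one of $c\pm\epsilon/2$ lies in $(0,1)$. So (L1) gives $p\epsilon\le2$, and $r\le p\epsilon^2\le1$. Apply Lemma 4.2 with $s=r/8$, noting that $\log(1/s)\le3\log(2/r)$. Lemma 4.1 then proves the theorem. When $\eta=0$, the procedure uses $\tau=0$ and does not depend on $s$ or any other numerical parameter.

For the corollary, Lemma 4.2 is unchanged. The proof of Lemma 4.1 applies with the norm in place of the absolute value. Convexity gives $b\in\mathcal B$, the function $F$ is still affine, and (4) is exactly the inequality $F(b)-F(c)\ge p\epsilon^2/4$. ∎

### A.5 Proof of Lemma 4.4

**The distribution.** Put $w=4p\epsilon$ and $v=20p\epsilon^2$, so that $v\le w/2$ and $w+2v\le1/2$. Let $X=(Z,U)$, where $U$ is uniform on $[-1,1]$ and independent of the *cell* $Z$. The cells are as follows.

| Cell $z$ | $\mathbb P(Z=z)$ | $\mathbb P(Y=1\mid Z=z,U=u)$ |
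|---|---|---|
| $\star$ | $w$ | $1/2+2\epsilon u$ |
| $\oplus$ | $v$ | $1$ |
| $\ominus$ | $v$ | $0$ |
| $j\in[N]$ | $\nu(j)$ | $1/2$ |
| $\circ$ | the remaining mass | $1/2$ |

Let $A_j=\{j\}\times[-1,1]$. Define $f(z,u)=\mathbf 1\{u\ge0\}$ on the cells $\star,\oplus,\ominus$, and $f(z,u)=\mathbf 1\{u<0\}$ on all others.

**The classes.** Let $z_S=\oplus$ if $\theta(S)=1$, and $z_S=\ominus$ otherwise. Call the cells in $\{\star,z_S\}\cup S$ *active* for $S$. Define

$$h_{S,t}(z,u)=\begin{cases}\mathbf 1\{u\ge t\}&\text{if }z\text{ is active for }S,\\ f(z,u)&\text{otherwise,}\end{cases}\qquad\mathcal H_S=\{h_{S,t}:t\in[-1,1]\}.$$

The rule $h_{S,0}$ is $f$ reversed on $\bigcup_{j\in S}A_j$. It does not depend on $\theta(S)$, which affects only the alternatives that the person rejected.

**The optimal rules.** The active cells have total mass $W=w+v+\nu(S)\in[w,2w]$. Given that $Z$ is active and $U=u$, the probability of $Y=1$ is

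$$\phi(u)=c_S+\sigma u,\qquad\text{where}\quad c_S=\frac12+\frac{\theta(S)v}{2W},\quad\sigma=\frac{2\epsilon w}W\in[\epsilon,2\epsilon].$$

By (2),

$$\frac{d}{dt}\mathcal R_b(h_{S,t})=\frac W2\big(\phi(t)-b\big).$$

So the unique optimal threshold $t(b)$ is $(b-c_S)/\sigma$ clipped to $[-1,1]$. In particular,

$$t(c_S)=0,\qquad|t(b)|\le|b-c_S|/\epsilon.\tag{7}$$

This proves part 1. Part 2 follows from $v/(2W)\ge v/(4w)=5\epsilon/4$.

**Conditions (S1) and (S2).** All values of $\phi$ lie in $(0,1)$, so $\operatorname{opt}(\mathcal H_S)=\mathcal H_S$. This class is totally ordered, which gives (S1).

On active cells the induced posterior is $\phi(U)$ almost surely. For $\rho\le\epsilon\le\sigma$, each interval in (S2) therefore has probability at least

$$\frac{W\rho}{2\sigma}\ge\frac{w\rho}{4\epsilon}=p\rho.$$

**Condition (S3).** Fix $S,S'\in\mathcal C$ and put $\Delta=\nu(S\triangle S')$. Within a cell, $\mathbf 1\{u\ge t\}$ differs from $\mathbf 1\{u\ge0\}$ with probability $|t|/2$. It differs from $\mathbf 1\{u<0\}$ with probability $1-|t|/2$. Counting only the cell $\star$ and the cells of $S\triangle S'$ gives

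$$\operatorname{dis}(h_{S,0},h_{S',t})\ge\frac{w|t|}2+\nu(S\setminus S')+\nu(S'\setminus S)\Big(1-\frac{|t|}2\Big)\ge\Delta,$$

because $\nu(S')\le w$. At $t=0$ the disagreement equals $\Delta$. Hence

$$\operatorname{MD}(h_{S,0},\mathcal H_{S'})=\Delta.\tag{8}$$

At a common threshold $t$, the two classes differ only on the cells of $S\triangle S'$ and, if their colors differ, on $\oplus$ and $\ominus$. Thus

$$\operatorname{dis}(h_{S,t},h_{S',t})=\Delta\Big(1-\frac{|t|}2\Big)+v|t|\,\mathbf 1\{\theta(S)\ne\theta(S')\}.$$

If the colors differ, the hypothesis $\Delta\ge40r$ says that $v\le\Delta(1+\alpha\epsilon)/2$. So in either case the disagreement is at most $\Delta(1+\alpha\epsilon|t|/2)$. Taking $t=t(b)$ and using (7) and (8),

$$\operatorname{MD}(h_{S,t(b)},\mathcal H_{S'})\le(1+\alpha|b-c_S|)\operatorname{MD}(h_{S,0},\mathcal H_{S'})$$

for every $b\in(0,1)$. This is (S3), including when $\alpha=0$.

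**Condition (S4).** Let $T_t=[0,t)$ for $t\ge0$ and $T_t=[t,0)$ for $t<0$. The set on which $h_{S,t}$ differs from $f$ is

$$D_{S,t}=\big(\{\star,z_S\}\times T_t\big)\cup\big(S\times([-1,1]\setminus T_t)\big).$$

These sets have the same VC dimension as the rules. Split each cell into the halves $u<0$ and $u\ge0$. On any one half, the traces of the sets $D_{S,t}$ are nested. So a shattered set has at most one point in each half.

A shattered set is also contained in a single $D_{S,t}$. That set meets at most $2k$ halves of numbered cells, at most one half of each of $\star,\oplus,\ominus$, and no part of $\circ$. The VC dimension is therefore at most $2k+3$. ∎

### A.6 Proof of Lemma 4.5

Let $\Phi_i=dP_i/dQ$. For any signs and any test,

$$1-\frac2M\sum_iP_i(\psi\ne\theta_i)=\mathbb E_Q\Big[\psi\cdot\frac1M\sum_i\theta_i\Phi_i\Big]\le\mathbb E_Q\Big|\frac1M\sum_i\theta_i\Phi_i\Big|.\tag{9}$$

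It suffices to find signs that make the right side less than $1/2$. Choose them independently and uniformly, and let $\Phi_i'=\Phi_i\mathbf 1\{\Phi_i\le\sqrt M\}$. Since $\mathbb E_Q(\Phi_i')^2\le\sqrt M$, the Cauchy–Schwarz inequality gives

$$\mathbb E_\theta\mathbb E_Q\Big|\frac1M\sum_i\theta_i\Phi_i'\Big|\le\Big(\frac1{M^2}\sum_i\mathbb E_Q(\Phi_i')^2\Big)^{1/2}\le M^{-1/4}\le e^{-4}.$$

Since $x\log(1/x)\le1$ on $[0,1]$,

$$\mathbb E_{P_i}(\log\Phi_i)_+\le\mathrm{KL}(P_i\|Q)+1\le\tfrac18\log M.$$

Markov's inequality now gives

$$\mathbb E_Q(\Phi_i-\Phi_i')=P_i\big(\log\Phi_i>\tfrac12\log M\big)\le\tfrac14.$$

So the right side of (9) has mean at most $e^{-4}+1/4<1/2$, and some choice of signs works. ∎

### A.7 Proof of Theorem 4.6

Fix $m$ and an estimator that succeeds with probability at least $1-\delta$ on all instances in the theorem. We show that $m=\Omega(m^\star)$. Put

$$\mu=40r,\qquad k=\lfloor(d-3)/2\rfloor,\qquad n=\lfloor1/(2\mu)\rfloor.$$

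The parameter ranges give

$$\mu\le p\epsilon/2\le\tfrac1{32},\qquad k\ge d/6,\qquad n\ge\max\Big(16,\frac1{4\mu}\Big),\qquad\log n\ge\tfrac14\log\frac2r.\tag{10}$$

The last inequality follows from $2/r\le320n\le n^4$.

We apply Lemma 4.4 three times, always with VC dimension at most $2k+3\le d$. Let $P_S$ be the law of the sample under $h_{S,0}$ with noise rate exactly $\eta$. This law does not depend on the coloring. By part 2 of the lemma, the sign of $\hat c-1/2$ recovers $\theta(S)$ with error at most $\delta$.

**Dependence on confidence.** Take $N=1$ and $\nu(1)=\mu$, and give $\emptyset$ and $\{1\}$ opposite colors. The Hellinger affinity between the two laws of a single observation is

$$\beta=1-\mu+2\mu\sqrt{\eta(1-\eta)}=1-\mu(1-e^{-I/2})\ge e^{-2\mu\min(1,I)}.$$

Le Cam's inequality $\int\min(dP,dP')\ge\frac12\big(\int\sqrt{dP\,dP'}\big)^2$ [17, Chapter 2] shows that one of the two error probabilities is at least $\beta^{2m}/4$. Since $\log(1/(4\delta))\ge L/3$, it follows that

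$$m\ge\frac{L\max(1,1/I)}{12\mu}.\tag{11}$$

**Dependence on dimension.** We claim that $m=\Omega(d/r)$. If $k<128$, this follows from (11). Otherwise take $N=k$ and $\nu(j)=4\mu/k$. Every subset has mass at most $4\mu\le2p\epsilon$.

By Hoeffding's inequality, a Hamming ball of radius $k/4$ contains at most $2^ke^{-k/8}$ subsets. Greedy selection therefore gives a family $\mathcal C$ with $\log|\mathcal C|\ge k/8\ge16$ and $\nu(S\triangle S')\ge\mu$ for all distinct members. Lemma 4.4 applies to every coloring of $\mathcal C$.

Let $Q$ be the sample law with fair coin decisions on $\bigcup_jA_j$ and the common decision law elsewhere. Then $\mathrm{KL}(P_S\|Q)\le4m\mu\log2$. If $4m\mu\le k/128$, Lemma 4.5 gives a coloring on which the estimator fails with probability greater than $1/4$. Thus

$$m>\frac k{512\mu}=\Omega(d/r).\tag{12}$$

**Dependence on noise.** Suppose $\eta>0$. We claim that $m=\Omega(d\log(2/r)/(rI))$. If $k\log(2/r)<256$, this follows from (11). Otherwise take $N=kn$ and $\nu(j)=\mu/k$, so the total mass is $n\mu\le1/2$.

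Divide $[N]$ into $k$ blocks of size $n$. A word in $[n]^k$ selects one element from each block, giving a set of mass $\mu$. At most $2^kn^{k/2}$ words lie within Hamming distance $k/2$ of a given word. Greedy selection gives a family $\mathcal C$ with $\nu(S\triangle S')\ge\mu$ for distinct members and

$$|\mathcal C|\ge(\sqrt n/2)^k\ge n^{k/4}.$$

By (10), $\log|\mathcal C|\ge\frac k{16}\log(2/r)\ge16$. Again Lemma 4.4 applies to every coloring.

Let $Q$ be the sample law under $f$ with noise rate $\eta$. Then

$$\mathrm{KL}(P_S\|Q)=m\mu\,\gamma\log\frac{1+\gamma}{1-\gamma}=2m\mu\sum_{j\ge1}\frac{\gamma^{2j}}{2j-1}\le2m\mu\sum_{j\ge1}\frac{\gamma^{2j}}j=2m\mu I.$$

Lemma 4.5 forces $2m\mu I>\frac1{16}\log|\mathcal C|$, so

$$m>\frac{k\log(2/r)}{512\,\mu I}.\tag{13}$$

The three parts bound every term of (3) by a constant multiple of $m$. This proves the theorem for $d\ge5$.

Finally, the family used for (11) is a union of two totally ordered classes. It cannot shatter three points, because the three labelings with a single $1$ are pairwise incomparable. So (11) holds for all $d\ge2$, which settles the case $\eta=0$, $2\le d\le4$. ∎

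### A.8 Proofs of Theorem 4.7 and Corollary 5.2

Use $\mu,k,n$ from Appendix A.7, with $N=kn$ and $\nu(j)=\mu/k$. Let $\mathcal C$ consist of $\emptyset$, colored $-1$, and all $k$-element subsets, colored $+1$. Lemma 4.4 applies. Let the true set be $\emptyset$.

If at least $k$ of the regions $A_j$ contain no observation, choose $S$ to index $k$ of them. Then $h_{S,0}$ agrees with every decision, and $|c_S-c_\emptyset|>2\epsilon$.

Let $N_0$ be the number of unobserved regions. For $m\le k\log n/(4\mu)$,

$$\mathbb EN_0=kn(1-\mu/k)^m\ge kn\,e^{-2m\mu/k}\ge k\sqrt n\ge4k.$$

The indicators of unobserved regions have nonpositive covariances, because $(1-2\mu/k)^m\le(1-\mu/k)^{2m}$. Thus $\operatorname{Var}N_0\le\mathbb EN_0$, and Chebyshev's inequality gives

$$\mathbb P(N_0<k)\le\frac{16}{9\,\mathbb EN_0}\le\frac49.$$

By (10), $k\log n/(4\mu)=\Omega(d\log(2/r)/r)$. This proves Theorem 4.7.

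For the corollary, use the same construction with $k=1$. Suppose the algorithm makes at most $T$ queries. Under $\emptyset$, some region $A_j$ is queried with probability at most $T/n$. With the same internal randomness, the runs under $\emptyset$ and $\{j\}$ coincide unless that region is queried. Their outputs are therefore within total variation distance $T/n$. Success with probability $3/4$ in both instances requires distance at least $1/2$, so

$$T\ge\frac n2\ge\frac1{8\mu}=\frac1{320r}.\qquad∎$$
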